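# Sharp NP-Hardness for Targeted Influence Maximization with a Polynomial Robustness Margin

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained Targeted Influence Maximization asks for $k$ seeds that influence many target nodes and, in expectation, at most $\theta$ non-target nodes. Somisetty (2017) proposed comparing algorithms with a *robust* optimum, a seed set that stays within the threshold when further seeds are added. We study this benchmark when it must tolerate $r\le k$ arbitrary additions. A classical argument gives the greedy algorithm the ratio $1-e^{-r/k}$. For directed independent cascade networks, we prove that improving this ratio by any fixed factor $1+\varepsilon$ is NP-hard whenever $r\ge k^{\delta}$ for a fixed $\delta>0$. The leading constant is thus exact even when the ratio is polynomially small. Under randomized Gap-ETH, and for every computable unbounded $r(k)$, no such improvement is possible in time $F(k)n^{o(r)}$ on $n$ nodes. Exhaustive search matches this exponent up to a constant factor. As a consequence, the original problem is NP-hard to approximate within $k^{1-\zeta}$ for every $\zeta>0$, even when both constraints may be violated by a constant factor.

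## CHAPTER 1. INTRODUCTION

A message released into a social network does not stay with its intended audience. A campaign may therefore limit how many unintended recipients it is willing to reach. This makes seed selection difficult, because a large seed set may be affordable only when its members reach the same unintended recipients. It is natural to hope that the difficulty disappears when some good seed set has room to spare. We measure how much such room is worth.

### 1.1 Background

Kempe et al. (2003) showed that greedy selection approximates influence maximization within $1-1/e$. Somisetty (2017) divided the nodes into targets and non-targets, and placed a threshold $\theta$ on the expected number of influenced non-targets. The resulting problem is Constrained Targeted Influence Maximization (CTIM). To recover the ratio $1-1/e$, that thesis compares greedy with seed sets that can absorb $k$ further seeds without crossing the threshold.

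### 1.2 Driving Problem

A margin of $k$ arbitrary seeds is very large: if any set has it, then every set of $k$ seeds is feasible. We ask whether a smaller margin $r$ suffices for a good ratio.

If a set with margin $r$ exists, then any $r$ seeds are feasible, and $r$ greedy steps give the ratio $1-e^{-r/k}$. This argument ignores most of the promise, since it never uses the fact that the $k$ benchmark seeds fit within the threshold too. The question is whether an efficient algorithm can use that fact.

### 1.3 Contributions

We show that on directed networks it cannot. Unless P = NP, no polynomial-time algorithm achieves $(1+\varepsilon)(1-e^{-r/k})$, for any efficiently computable margin $k^\delta\le r(k)\le k$ (Theorem 1). With margin $\sqrt k$, for example, greedy achieves $(1-o(1))/\sqrt k$, while $1.001/\sqrt k$ is NP-hard. The hard networks have two layers and all edge probabilities equal to 1, so influence is easy to compute on them. If both constraints may be exceeded by a fixed integer factor $\lambda$, the same results hold with $1-e^{-\lambda r/k}$.

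Under randomized Gap-ETH, the bound extends to every computable unbounded margin and to running time $F(k)n^{o(r)}$ (Theorem 2). Some restriction on $r$ is needed, since $n^{O(r)}$ influence evaluations suffice to double the ratio or reach ratio 1.

We then return to the two guarantees stated by Somisetty (2017). Unless P = NP, the coefficient $k$ in the additive guarantee cannot be lowered to $k-k^\zeta$. The robust guarantee needs a correction to its definition: as literally stated it is false, and even the ratio $k^{\zeta-1}$ is NP-hard (Theorem 3).

The case $r=k$, $\lambda=1$ of Theorem 1 follows from Feige (1998). The main work concerns $r=o(k)$. There, $k$ planted seeds together with any $r$ others must be feasible in a yes-instance. In a no-instance, slightly more than $r$ useful seeds must already be infeasible. We arrange this by combining an extractor with a hashing step that makes the non-target cost almost additive up to the scale $r$.

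### 1.4 Organization

Chapter 2 reviews earlier work and states the tools we use. Chapter 3 defines the problem and gives the reductions. Chapter 4 derives the theorems, and Chapter 5 lists open questions.

## CHAPTER 2. REVIEW OF LITERATURE

A network is a directed graph $G=(V,E)$ on $n$ nodes with a probability on each edge. Its nodes are partitioned into targets $T$ and non-targets $N$. We write $[m]=\{1,\dots,m\}$.

### 2.1 Independent Cascade Model

In the model of Kempe et al. (2003), each edge is live independently with its probability. A seed set $S$ influences all nodes reachable from it along live edges, including $S$ itself. Let $\sigma_T(S)$ and $\sigma_N(S)$ be the expected numbers of influenced targets and non-targets. Both functions are monotone, submodular and subadditive.

A set $S\subseteq V$ is *feasible* if $|S|\le k$ and $\sigma_N(S)\le\theta$. CTIM asks for a feasible set maximizing $\sigma_T$, and $OPT_{k,\theta}$ denotes the maximum. We call a network *two-layer* if every edge has probability 1 and no node has both incoming and outgoing edges.

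### 2.2 Greedy Algorithm

The Baseline Greedy algorithm of Somisetty (2017) repeatedly adds the node with the largest gain in $\sigma_T$ among those that preserve feasibility. We let it stop when there is no such node. Theorems 2 and 3 of the thesis state that its output $S$ satisfies
$$\sigma_T(S)\ge(1-1/e)\,[OPT_{k,1}-k\cdot \mathit{Diff}_\theta],\tag{2.1}$$
$$\sigma_T(S)\ge(1-1/e)\,RobOPT_{k,\theta}.\tag{2.2}$$
Here $\mathit{Diff}_\theta$ is a parameter of the network, about which we use only that $\mathit{Diff}_\theta\le\max_v\sigma_T(\{v\})$. The benchmark $RobOPT_{k,\theta}$ is the best value of a set of at most $k$ nodes that stays within the threshold after any $k$ *targets* are added.

Greedy bounds of the form $1-(1-1/k)^r$, for constraints that admit every set of size $r$, go back to Fisher et al. (1978) and Conforti and Cornuéjols (1984). Iyer and Bilmes (2013) apply such bounds to submodular cost constraints.

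### 2.3 Hardness of Related Problems

Padmanabhan et al. (2018) show that constant-factor approximation of CTIM is quasi-NP-hard. Padmanabhan et al. (2023) study guarantees with additive errors for general submodular functions. Iyer and Bilmes (2013) prove polynomial bicriteria lower bounds in the value-oracle model, which do not apply to explicitly given networks.

CTIM on two-layer networks is a maximization form of Red-Blue Set Cover (Carr et al. (2000)). That problem is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ (Dinur and Safra (2004)). Polynomial hardness factors are known under stronger hypotheses, for it (Chlamtáč et al. (2023)) and for related problems (Dinur and Manurangsi (2018); Manurangsi et al. (2021)). These results do not involve a robustness margin. The robust influence maximization of He and Kempe (2016) concerns uncertainty in the diffusion model and is a different problem.

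Our reductions borrow three ideas. Charging for each used vertex-label pair comes from the Red-Blue Set Cover literature. The target gadget in Section 3.2.1 is the partition system of Feige (1998), analyzed through agreement of labels as in Moshkovitz (2015). Bundling logarithmically many constraints pseudorandomly follows the treatment of Max Clique by Zuckerman (2007).

### 2.4 Label Cover

An instance $\mathcal L$ is a biregular bipartite graph with sides $U$ and $W$, left degree $\Delta$ and right degree $D$. We put $M=|U|$, so that $M\Delta=|W|D$. Each edge $e=(u_e,v_e)$ carries a map $\pi_e:\Sigma\to\Gamma$. A labeling $\ell$ of $U$ by $\Sigma$ and of $W$ by $\Gamma$ satisfies $e$ if $\pi_e(\ell(u_e))=\ell(v_e)$. Let $\mathrm{val}(\mathcal L)$ be the largest fraction of edges that a labeling satisfies, and let $|\mathcal L|$ be the size of the instance.

**Fact 1** (Arora et al. (1998); Raz (1998); see Feige (1998) for regularity). *For every $\eta>0$ there are constant-size alphabets for which it is NP-hard to distinguish $\mathrm{val}(\mathcal L)=1$ from $\mathrm{val}(\mathcal L)\le\eta$.*

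Randomized Gap-ETH asserts that, for some $c>0$, no randomized algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those that are at most $(1-c)$-satisfiable in time $2^{cm}$.

**Fact 2** (Manurangsi (2020), Theorems 1 and 9). *Assume randomized Gap-ETH. For every $\eta>0$ and every function $F$, no algorithm distinguishes $\mathrm{val}(\mathcal L)=1$ from $\mathrm{val}(\mathcal L)\le\eta$ on biregular instances with unrestricted alphabets in time $F(M)|\mathcal L|^{o(M)}$.*

### 2.5 Extractors and Hash Families

Distance between distributions means total variation distance.

**Fact 3** (Zuckerman (2007)). *For all constants $\delta',\gamma'\in(0,1)$ and all large $m$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^m\times[d]\to\{0,1\}^{m'}$ with $d=O(m)$ and $m'\ge\delta'm/2$ that has the following property. If $J\subseteq\{0,1\}^m$ and $|J|\ge2^{\delta'm}$, then the image of a uniform element of $J\times[d]$ is within $\gamma'$ of uniform.*

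We also use standard hash families. For a finite set $Y$, a power of two $B$ and a constant $q$, there is an explicit family of $(2|Y|B)^{O(q)}$ maps $Y\to[B]$ whose values at any $q$ or fewer distinct points are independent and uniform. It is obtained by evaluating the polynomials of degree less than $q$ over a large enough binary field and keeping $\log_2B$ bits. Members of a family are counted with multiplicity.

## CHAPTER 3. PROPOSED METHOD

### 3.1 Problem Definition

The benchmark in (2.2) may contain non-targets, but is tested only against added targets. The following example shows that this asymmetry matters.

Let $\theta=k\ge2$. A non-target $x$ points to $k-1$ non-target sinks and $m+1$ target sinks. Each of the non-targets $y_1,\dots,y_k$ points to $m$ target sinks. All sinks are distinct and all probabilities are 1. Greedy takes $x$, can then afford no $y_i$, and influences at most $m+k$ targets. The set $\{y_1,\dots,y_k\}$ influences $km$ targets, and adding targets to it costs nothing. As $m$ grows, the ratio tends to $1/k$, so (2.2) fails.

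We therefore let the added nodes range over all of $V$. For integers $1\le r\le k$, a set $S$ is **$r$-robust** if $|S|\le k$ and
$$\sigma_N(S\cup S')\le\theta\quad\text{for every }S'\subseteq V\text{ with }|S'|\le r.$$
Let $Rob_r$ be the largest value of $\sigma_T$ on an $r$-robust set. Another repair would confine both $S$ and $S'$ to $T$. Our lower bounds cover that version too, because our planted sets consist of targets.

For a positive integer $\lambda$, call $S$ **$\lambda$-feasible** if $|S|\le\lambda k$ and $\sigma_N(S)\le\lambda\theta$. The case $\lambda=1$ is ordinary feasibility.

**Problem 1. Robust CTIM.** *Given a network and $k,r,\theta$ for which an $r$-robust set exists, find a $\lambda$-feasible set $S$ with large $\sigma_T(S)$. An algorithm has ratio $\alpha$ if it always attains $\sigma_T(S)\ge\alpha\cdot Rob_r$.*

Throughout, we write
$$\rho=\lambda r/k,\qquad\beta=1-e^{-\rho}.$$
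The positive results are classical, and we include them for comparison.

**Proposition 1.** *Suppose influence is evaluated exactly. Baseline Greedy with budget $\lambda k$ and threshold $\lambda\theta$ has ratio $\beta$. For fixed $\lambda$, the ratio $\min\{1,2\beta\}$ is attainable with $n^{O(r)}$ evaluations.*

*Proof.* By monotonicity, every set of at most $r$ nodes has $\sigma_N\le\theta$. By subadditivity, every set of at most $\lambda r$ nodes is then $\lambda$-feasible. The first $\lambda r$ greedy steps are thus unconstrained. By submodularity, each closes at least a $1/k$ fraction of the remaining gap to $Rob_r$. This gives the ratio $1-(1-1/k)^{\lambda r}\ge\beta$.

For the second claim, try all feasible sets of size at most $s=\min\{k,2\lambda r\}$. If an optimal robust set is ordered greedily, its marginal gains are nonincreasing. Its first $s$ elements (or all of them, if there are fewer) are feasible and carry at least an $s/k$ fraction of its value. Finally, $s/k=\min\{1,2\rho\}\ge\min\{1,2\beta\}$. □

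On two-layer networks, exact evaluation takes polynomial time. On general networks, the first $\lambda r$ greedy steps can be carried out by sampling, at the cost of a factor arbitrarily close to 1.

### 3.2 Reductions from Label Cover

Fix $\lambda$ and $0<\varepsilon\le1$. Choose the following constants in order:

- $\gamma\le\varepsilon/10$, with $1/\gamma$ a positive integer;
- a power of two $t\ge1+3\lambda/\gamma^2$;
- $L=2\lambda t/\gamma^2$;
- $\eta=\gamma^2/(tL)^2$.

Note that $\eta\le\gamma^2/(8\lambda)$. Constants in $O(\cdot)$ may depend on all fixed parameters.

We use the soundness of Label Cover only through the following collision bound.

**Lemma 1.** *Let $\mathrm{val}(\mathcal L)\le\eta$, and let $p:U\times\Sigma\to[0,1]$ satisfy $\sum_ap(u,a)\le1$ for all $u$. Define*
$$\hat p(v,b)=\frac1D\sum_{e:\,v_e=v}\ \sum_{a:\,\pi_e(a)=b}p(u_e,a).$$
*Then $\sum_{v,b}\hat p(v,b)^2\le\eta|W|$.*

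*Proof.* Label each $u$ at random, giving each label $a$ probability at least $p(u,a)$. Label each $v$ by a maximizer of $\hat p(v,\cdot)$. The expected fraction of satisfied edges is at least $|W|^{-1}\sum_v\max_b\hat p(v,b)$, so this quantity is at most $\eta$. Since $\sum_b\hat p(v,b)\le1$, we have $\sum_b\hat p(v,b)^2\le\max_b\hat p(v,b)$. □

We describe the reductions in terms of sets first. A *covering system* has a set $X$ of *choices*, two universes $T_0$ and $N_0$, and numbers $\theta_0,\kappa\ge1$. Each choice $x$ covers a set $T_x\subseteq T_0$ and a set $N_x\subseteq N_0$ with $|N_x|\le\kappa$. For $S\subseteq X$, put
$$f(S)=\frac{|\bigcup_{x\in S}T_x|}{|T_0|},\qquad g(S)=\Big|\bigcup_{x\in S}N_x\Big|.$$
Given $k$ and $r$, the system is *faithful* to $\mathcal L$ if it has two properties.

- **Completeness.** If $\mathrm{val}(\mathcal L)=1$, some set $S^*$ of $k$ choices has $f(S^*)=1$ and $g(S^*)\le\theta_0$.
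- **Soundness.** If $\mathrm{val}(\mathcal L)\le\eta$, every $S\subseteq X$ with $|S|\le\lambda k$ and $g(S)\le\lambda(\theta_0+r\kappa)$ has $f(S)\le(1+7\gamma)\beta$.

**Lemma 2.** *From a faithful system one can build, in time polynomial in its size and $k$, a two-layer network, a threshold $\theta\ge k$ and a number $Z\ge k^2(|N|+1)$ with the following properties.*

1. *The empty set is $r$-robust.*
2. *If $\mathrm{val}(\mathcal L)=1$, some $r$-robust set $S^*\subseteq T$ influences $Z$ target sinks.*
3. *If $\mathrm{val}(\mathcal L)\le\eta$, every $\lambda$-feasible set has $\sigma_T(S)<(1+\varepsilon)\beta Z$.*

*Proof.* The non-targets are $k$ copies of each element of $N_0$. The targets are the choices, together with $w=2\lambda k^2(|N|+1)/\gamma$ copies of each element of $T_0$. Each choice points, with probability 1, to all copies of the elements it covers. Put
$$\theta=k(\theta_0+r\kappa),\qquad Z=w|T_0|.$$

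Every single node influences at most $k\kappa$ non-targets. Hence every set of at most $k$ nodes with $\sigma_N\le k\theta_0$ is $r$-robust. This proves the first two properties.

For any $S\subseteq V$, we have $\sigma_N(S)\ge k\,g(S\cap X)$ and $\sigma_T(S)\le Zf(S\cap X)+|S|$. Also $\beta\ge1-e^{-1/k}\ge1/(2k)$, so $\lambda k\le\gamma\beta Z$. If $\mathrm{val}(\mathcal L)\le\eta$ and $S$ is $\lambda$-feasible, soundness gives $\sigma_T(S)\le(1+8\gamma)\beta Z<(1+\varepsilon)\beta Z$. □

#### 3.2.1 Large Margins

When $r$ is a constant fraction of $k$, we attach a non-target cost to each label used in Feige's gadget. The cost then controls the coverage.

**Lemma 3.** *If $\rho>\gamma$, a faithful system can be built in time $(k|\mathcal L|)^{O(1)}|\Sigma|^{M/k+t+1}$.*

*Proof.* **Construction.** Replace $\mathcal L$ by $\lceil tk/M\rceil$ disjoint copies. This preserves its value and adds at most $tk$ left vertices. From now on $M$ refers to the new instance, so $M\ge tk$. Partition $U$ into nearly equal blocks $U_1,\dots,U_k$, each of size at most $M/k+1\le(1+1/t)M/k$. A choice is a pair $(i,a)$ with $i\in[k]$ and $a:U_i\to\Sigma$.

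A *star* is a tuple $\xi=(v,e_1,\dots,e_t)$, where $v\in W$ and each $e_j$ is an edge at $v$. Repetitions are allowed. The choice $(i,a)$ *offers $b$ at position $j$* of $\xi$ if $u_{e_j}\in U_i$ and $\pi_{e_j}(a(u_{e_j}))=b$. Let $H$ be a $tL$-wise independent family of maps $\Gamma\to[t]$.

- $N_0$ consists of the pairs $(\xi,b)$ with $b\in\Gamma$. A choice covers $(\xi,b)$ if it offers $b$ at some position of $\xi$.
- $T_0$ consists of the pairs $(\xi,h)$ with $h\in H$. A choice covers $(\xi,h)$ if it offers some $b$ at position $h(b)$ of $\xi$.

Let $\theta_0=|W|D^t\ge M$ be the number of stars, and let $\kappa=(t+1)\theta_0/k\ge1$. In a uniformly random star, each $u_{e_j}$ is uniform on $U$. A choice in block $i$ therefore covers at most $t\theta_0|U_i|/M\le\kappa$ elements of $N_0$. The time bound follows because $t$ and $L$ are constants.

**Completeness.** Restrict a satisfying labeling $\ell$ to each of the $k$ blocks. In a star with center $v$, these choices offer $\ell(v)$ at every position and offer nothing else. Thus $f=1$ and $g=\theta_0$.

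**Soundness.** Let $\mathrm{val}(\mathcal L)\le\eta$, $|S|\le\lambda k$ and $g(S)\le\lambda(\theta_0+r\kappa)$. Let $\Lambda(u)$ be the set of labels that members of $S$ give to $u$. Then $\sum_u|\Lambda(u)|\le2\lambda M$. Call $u$ *heavy* if $|\Lambda(u)|>L$. At most a $2\lambda/L$ fraction of $U$ is heavy.

Call a star *bad* if some $u_{e_j}$ is heavy, or if members of $S$ offer the same label at two different positions. Put $p(u,a)=1/L$ when $u$ is not heavy and $a\in\Lambda(u)$, and $p(u,a)=0$ otherwise. For a random edge $e$ at $v$, the probability that $u_e$ is not heavy and $b\in\pi_e(\Lambda(u_e))$ is at most $L\hat p(v,b)$. The edges of a random star are independent given its center. By Lemma 1 and a union bound,
$$\Pr[\xi\text{ is bad}]\le\frac{2\lambda t}{L}+t^2L^2\eta=2\gamma^2.$$

Let $m(\xi)$ be the number of distinct labels offered in $\xi$. Then
$$\mathbb E\,m(\xi)=g(S)/\theta_0\le\lambda+(t+1)\rho.$$
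If $\xi$ is not bad, then $m(\xi)\le tL$ and each offered label has exactly one position. The fraction of $h\in H$ for which $(\xi,h)$ is covered is then exactly $1-(1-1/t)^{m(\xi)}$. Jensen's inequality and the bound $1-1/t\ge e^{-1/(t-1)}$ give
$$f(S)\le2\gamma^2+1-\exp\Big(-\frac{\lambda+(t+1)\rho}{t-1}\Big).$$
Since $\rho\le\lambda$, the fraction in the exponent is at most $\rho+3\lambda/(t-1)\le\rho+\gamma^2$. Hence $f(S)\le\beta+3\gamma^2$. Finally, $\beta\ge1-e^{-\gamma}\ge\gamma/2$, so $f(S)\le(1+6\gamma)\beta$. □

#### 3.2.2 Small Margins

The preceding proof has a constant additive error, which is too large when $\beta$ tends to zero. We now replace the disjoint blocks by overlapping rows, any $r$ of which sample $U$ almost uniformly.

Call a table $\tau:[k]\times[d]\to U$ **spread** if $rd\ge M/\gamma$ and, for every $J\subseteq[k]$ with $|J|\ge r$, the entry in a uniform cell of $J\times[d]$ is within $\gamma$ of uniform on $U$.

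A set of $r$ rows may contain each vertex very many times. If we charged once per vertex-label pair, the cost would saturate long before $r$ rows were chosen. We therefore split each pair into hash buckets. Their number is set so that $r$ rows place only a large constant load on each vertex and bucket, on average. Consistent labels still share their cost, while in a no-instance almost all of the load is charged separately.

**Lemma 4.** *If $\rho\le\gamma$ and a spread table with $d$ columns is given, a faithful system can be built in time $(kd|\mathcal L|)^{O(1)}|\Sigma|^d$.*

*Proof.* **Construction.** A *port* is a triple $(i,j,e)$, where $(i,j)\in[k]\times[d]$ and $e$ is an edge at $\tau(i,j)$. Each row has $d\Delta$ ports. Since $rd\Delta/|W|=rdD/M\ge1/\gamma$, there is a power of two $B\ge1$ for which
$$\mu:=\frac{rd\Delta}{B|W|}\in[1/\gamma,\,2/\gamma).$$
Let $H$ be a pairwise independent family of maps from the ports to $[B]$. Put
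$$X=[k]\times\Sigma^d,\qquad T_0=[k],\qquad N_0=H\times[B]\times W\times\Gamma.$$
The choice $(i,a)$ covers the single element $i$ of $T_0$. In $N_0$ it covers
$$\big(h,\ h(i,j,e),\ v_e,\ \pi_e(a_j)\big)$$
for every $h\in H$ and every port $(i,j,e)$ of row $i$. Let $\theta_0=|H|B|W|$ and $\kappa=|H|d\Delta$. Then $|N_x|\le\kappa$ for every choice, and
$$\theta_0+r\kappa=(1+\mu)\theta_0.\tag{3.1}$$

**Completeness.** Given a satisfying labeling $\ell$, take in each row $i$ the choice with $a_j=\ell(\tau(i,j))$. These choices cover $T_0$. Every element of $N_0$ that they cover ends in a pair $(v,\ell(v))$, so $g\le\theta_0$.

**Soundness.** Let $\mathrm{val}(\mathcal L)\le\eta$ and put $s=\lceil(1+6\gamma)\lambda r\rceil$, so that $r\le s\le2\lambda r$. We claim that any $S$ with choices in $s$ different rows has $g(S)>\lambda(\theta_0+r\kappa)$.

Fix a set $J$ of $s$ such rows and one choice $(i,a^i)\in S$ for each $i\in J$. Put
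$$\nu=\frac{sd\Delta}{B|W|}=\frac{s}{r}\,\mu,\qquad\text{so that}\qquad(1+6\gamma)\lambda\mu\le\nu\le4\lambda/\gamma.$$

Call $u$ *heavy* if it fills more than $2sd/M$ cells of $J\times[d]$. If heavy vertices fill a fraction $\phi$ of these cells, they form at most a fraction $\phi/2$ of $U$. Since the table is spread, $\phi-\phi/2\le\gamma$. Let $Q$ be the set of ports $(i,j,e)$ with $i\in J$ and $\tau(i,j)$ not heavy. Then
$$|Q|\ge(1-2\gamma)sd\Delta=(1-2\gamma)\nu B|W|.\tag{3.2}$$

Put $p(u,a)=0$ for heavy $u$, and otherwise put
$$p(u,a)=\frac{M}{2sd}\,\big|\{(i,j)\in J\times[d]:\tau(i,j)=u,\ a^i_j=a\}\big|.$$
These weights satisfy the hypothesis of Lemma 1. Define the *type* of a port $(i,j,e)\in Q$ to be $(v_e,\pi_e(a^i_j))$. The number of ports in $Q$ of type $(v,b)$ is
$$\frac{2sd}{M}\,D\,\hat p(v,b)=2\nu B\,\hat p(v,b).$$

Say that two distinct ports of $Q$ *collide under $h$* if they have the same type and the same hash value. By pairwise independence and Lemma 1, the average over $h$ of the number of unordered colliding pairs is at most
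$$\frac1{2B}\sum_{v,b}\big(2\nu B\,\hat p(v,b)\big)^2\le2\nu^2\eta B|W|.\tag{3.3}$$

For fixed $h$, the number of covered elements with first coordinate $h$ is at least $|Q|$ minus the number of colliding pairs. This holds because $1\ge m-\binom m2$ for every class of $m\ge1$ ports with equal type and hash value. Summing over $h$ and using (3.2) and (3.3), we get
$$g(S)\ge\theta_0\,\nu\,(1-2\gamma-2\nu\eta).$$
Now $2\nu\eta\le\gamma$, $\gamma\le1/10$ and $\gamma\mu\ge1$. Therefore
$$g(S)\ge(1-3\gamma)(1+6\gamma)\lambda\mu\theta_0>(1+\gamma)\lambda\mu\theta_0\ge\lambda(1+\mu)\theta_0.$$
By (3.1), this proves the claim.

A set within the cost bound thus meets at most $s-1$ rows, and so $f(S)\le(1+6\gamma)\rho$. Since $\rho\le\gamma$, we have $\beta\ge(1-\gamma/2)\rho$. As $(1+7\gamma)(1-\gamma/2)\ge1+6\gamma$, it follows that $f(S)\le(1+7\gamma)\beta$. □

#### 3.2.3 Constructing Spread Tables

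The system in Lemma 4 has size exponential in $d$, so we need tables with short rows.

**Lemma 5.** *A spread table can be built in time polynomial in $k$ and $M$ in each of the following cases.*

*(a) For fixed $\delta\in(0,1]$, if $k$ is large, $r\ge k^\delta$ and $k^{\delta/4}\ge2M/\gamma$. In this case $d=O(\log k)$.*

*(b) If $r\ge1/\gamma^2$ and $M\ge2k^k/\gamma$. In this case $d\le2M/(\gamma^2r)$.*

*Proof.* (a) Apply Fact 3 with $m=\lceil\log_2k\rceil$, $\delta'=\delta/2$ and $\gamma'=\gamma/2$. Identify $[k]$ with a subset of $\{0,1\}^m$ and $U$ with the residues modulo $M$. Put $\tau(i,j)=\mathrm{Ext}(i,j)\bmod M$. Any $J$ with $|J|\ge r$ has $|J|\ge k^\delta\ge2^{\delta'm}$, so the extractor's output is within $\gamma/2$ of uniform. Reduction modulo $M$ adds at most $M/2^{m'}\le M/k^{\delta/4}\le\gamma/2$ to the distance. Also $rd\ge k^\delta\ge M/\gamma$.

(b) Let $q=\lfloor\gamma^2r\rfloor$, so that $\gamma^2r/2\le q\le k$. Identify a subset $U'\subseteq U$ with $\lfloor M/q^k\rfloor$ disjoint copies of $[q]^k$. Fewer than $q^k\le\gamma M/2$ vertices are left out. Row $i$ lists the $d=|U'|/q$ vertices $\omega\in U'$ with $\omega_i=1$.

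For $|J|\ge r$, the entry in a uniform cell of $J\times[d]$ has density
$$\psi(\omega)=\frac q{|J|}\sum_{i\in J}\mathbf 1[\omega_i=1]$$
with respect to the uniform distribution on $U'$. The indicators are independent, so $\psi$ has mean 1 and variance at most $q/r\le\gamma^2$. The distance from uniform on $U'$ is $\frac12\mathbb E|\psi-1|\le\gamma/2$. Passing from $U'$ to $U$ adds at most $\gamma/2$. Finally, $d\le M/q\le2M/(\gamma^2r)$ and $rd\ge M/(2\gamma^2)\ge M/\gamma$. □

## CHAPTER 4. HARDNESS RESULTS

We use the reductions to answer three questions:

1. Can a polynomial-time algorithm improve on the greedy ratio?
2. How much time does an improvement take?
3. How far can the guarantees (2.1) and (2.2) be strengthened?

### 4.1 Polynomial Margins

**Theorem 1.** *Fix $\varepsilon,\delta>0$, a positive integer $\lambda$, and a polynomial-time computable integer function with $k^\delta\le r(k)\le k$. Unless P = NP, no polynomial-time algorithm for Robust CTIM has ratio $(1+\varepsilon)(1-e^{-\lambda r/k})$ on two-layer networks with $r=r(k)$.*

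*Proof.* We may assume that $\varepsilon\le1$ and that $1/\delta$ is an integer. Let $\mathcal L$ be a sufficiently large instance from Fact 1 with soundness $\eta$. Put $k=(2|\mathcal L|/\gamma)^{4/\delta}$ and $r=r(k)$.

If $\rho>\gamma$, apply Lemma 3, noting that $M/k\le1$. Otherwise apply Lemmas 5(a) and 4. In that case $|\Sigma|^d=k^{O(1)}$, because $|\Sigma|$ is constant and $d=O(\log k)$. Either way, Lemma 2 produces an instance of Robust CTIM in time $k^{O(1)}=|\mathcal L|^{O(1)}$.

Run the supposed algorithm, and compute $\sigma_T(S)$ exactly for its output. If $\mathrm{val}(\mathcal L)=1$, then $Rob_r\ge Z$, so $\sigma_T(S)\ge(1+\varepsilon)\beta Z$. If $\mathrm{val}(\mathcal L)\le\eta$, the proof of Lemma 2 gives $\sigma_T(S)\le(1+8\gamma)\beta Z$. These cases differ by a constant factor and can be told apart in polynomial time. □

The reduction is deterministic. It also excludes randomized polynomial-time algorithms unless NP $\subseteq$ BPP.

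### 4.2 Unbounded Margins and Running Time

If $r$ is bounded, Proposition 1 beats $\beta$ in polynomial time on two-layer networks. If $r=k^{o(1)}$, it does so in time $2^{n^{o(1)}}$, so NP-hardness is not to be expected. A stronger hypothesis covers this range and shows that the exponent $O(r)$ is needed.

**Theorem 2.** *Assume randomized Gap-ETH. Fix $\varepsilon>0$, a positive integer $\lambda$, and a computable unbounded integer function with $1\le r(k)\le k$. For any function $F$, no algorithm for Robust CTIM running in time $F(k)n^{o(r)}$ has ratio $(1+\varepsilon)(1-e^{-\lambda r/k})$ on two-layer networks with $r=r(k)$.*

*Proof.* Assume $\varepsilon\le1$, and let $\mathcal L$ be an instance from Fact 2 with soundness $\eta$. Among the integers $k\ge1$ with $2k^k/\gamma\le M$, choose one maximizing $r=r(k)$. Then $r\to\infty$ as $M\to\infty$. If there is no such $k$, or if $r<1/\gamma^2$, then $M$ is bounded by a constant and we solve $\mathcal L$ by exhaustive search.

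Otherwise, apply Lemma 3 when $\rho>\gamma$, and Lemmas 5(b) and 4 when $\rho\le\gamma$. Then apply Lemma 2. We have $r\le k\le M\le|\mathcal L|$ and $|\Sigma|\le|\mathcal L|$. The construction time, and hence $n$, is therefore $|\mathcal L|^{O(M/r)}$.

As in Theorem 1, the supposed algorithm distinguishes the two cases for $\mathcal L$. The total time is
$$|\mathcal L|^{O(M/r)}+F(k)\,|\mathcal L|^{O(M/r)\cdot o(r)}\le F'(M)\,|\mathcal L|^{o(M)}$$
for some function $F'$. This contradicts Fact 2. □

### 4.3 Application to the Original Guarantees

**Theorem 3.** *Fix $\zeta\in(0,1)$, $\alpha>0$ and a positive integer $\lambda$. Unless P = NP, no polynomial-time algorithm finds any one of the following on all directed networks.*

*(a) A $\lambda$-feasible set with $\sigma_T(S)\ge k^{\zeta-1}OPT_{k,\theta}$. The same holds with the factor $n^{-c}$, for some $c=c(\lambda)>0$.*

*(b) A feasible set with $\sigma_T(S)\ge k^{\zeta-1}RobOPT_{k,\theta}$, where $RobOPT_{k,\theta}$ is as in (2.2).*

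*(c) A set that is feasible for the constant threshold $\lambda$ and has*
$$\sigma_T(S)\ge\alpha\,[OPT_{k,1}-(k-k^\zeta)\mathit{Diff}_\lambda].$$

*Proof.* Use the networks from the proof of Theorem 1 with $\varepsilon=1$ and $r=\lceil k^\delta\rceil$, where $\delta<\zeta$ and $1/\delta$ is an integer. Call the two cases for $\mathcal L$ the yes-case and the no-case. In the no-case, every $\lambda$-feasible set has
$$\sigma_T(S)<2\beta Z\le2\lambda rZ/k.\tag{4.1}$$
We may take $k$ large, and $r=o(k^\zeta)$.

(a) In the yes-case, $OPT_{k,\theta}\ge Z$, so the required value is at least $k^\zeta Z/k$. This exceeds the bound in (4.1). For the second statement, take $\zeta=1/2$ and recall that $n=k^{O(1)}$.

(b) Use the construction with $\lambda=2$. Relabel the choice nodes as non-targets and raise the threshold to $\theta+k\le2\theta$. All targets are now sinks, so every feasible set is robust in the sense of (2.2). In the yes-case, $S^*$ is still feasible, and the robust optimum is at least $Z$. In the no-case, a feasible set of the new instance is 2-feasible in the old one, and its value has not increased. By (4.1), that value is below $4rZ/k<k^\zeta Z/k$.

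(c) Let $\theta$ and $N$ be the threshold and the non-target set of the constructed network. Relabel every node of $N$ as a target, and give it an edge of probability $1/\theta$ to a new private non-target sink. Use primes for influence in the new network, which can still be computed exactly. If $S^\circ$ denotes $S$ without the new sinks, then
$$\sigma'_N(S)\ge\sigma_N(S^\circ)/\theta,\qquad\sigma'_T(S)\le\sigma_T(S^\circ)+|N|,$$
and the first relation is an equality when $S=S^\circ$.

Recall that $|N|+1\le Z/k^2$. In the no-case, (4.1) shows that every set feasible for threshold $\lambda$ has value less than $(2\lambda r+1)Z/k$.

In the yes-case, $\sigma'_N(S^*)\le1$, so $OPT_{k,1}\ge Z$. For large $k$ the network comes from Lemma 4, where each choice covers a $1/k$ fraction of $T_0$. Hence
$$\mathit{Diff}_\lambda\le Z/k+|N|+1\le(1+1/k)Z/k.$$
The required value is therefore at least $\alpha(k^\zeta-1)Z/k$, which exceeds the no-case bound. □

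## CHAPTER 5. SUMMARY AND DISCUSSION

In the worst case over directed networks, a robustness margin of $r$ is worth $r$ greedy steps, up to a factor $1+\varepsilon$. We proved this for polynomial margins assuming P ≠ NP, and for computable unbounded margins assuming randomized Gap-ETH. In particular, unless P = NP, the margin $k$ used by Somisetty (2017) cannot be reduced to $(1-c)k$ for any fixed $c\in(0,1)$ if a polynomial-time algorithm is to return feasible sets with ratio $1-1/e$.

### 5.1 Future Work

1. **Small Uniform Probabilities:** Theorems 1 and 2 use edges of probability 1. If all edges have the same small probability, several choices from one row add value, and our proof does not give the exact constant.

2. **Weaker Hypotheses:** It would be interesting to obtain the polynomial-time case of Theorem 2, for every unbounded margin, from ETH or from FPT ≠ W[1].
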